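\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[square,numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}

\title{A short proof of the stability of\\ unfolded adjacency spectral embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gallagher, Jones and Rubin-Delanchy showed that unfolded adjacency spectral embedding of a dynamic network is stable across nodes and across time: nodes that behave alike receive asymptotically equal positions, with the same Gaussian error. Their proof imports its main estimates from the theory of multilayer random dot product graphs. We give a short, direct proof of this result, together with the model representation, uniform error bound and central limit theorem behind it. The perturbation analysis reduces to computing one $d\times d$ Gram matrix, and the remainder in the central limit theorem is controlled at a single node by second moments. The only input from random matrix theory is the standard bound on the spectral norm of the noise. The proof covers every prescribed latent position and expected degrees down to order $\log n$.
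\end{abstract}

\section{Introduction}

Suppose that a network on $n$ nodes is observed at $T$ times, giving symmetric adjacency matrices $A^{(1)},\dots,A^{(T)}$. Unfolded adjacency spectral embedding (UASE) \cite{JRD} places these side by side in $A=(A^{(1)}|\cdots|A^{(T)})$, takes the rank $d$ truncated singular value decomposition $\hat U\hat S\hat V^\top$, and returns $\hat Y=\hat V\hat S^{1/2}$. This matrix has a row $\hat Y_i^{(t)}$ for each node $i$ and time $t$.

Gallagher, Jones and Rubin-Delanchy \cite{GJRD} proved that, under a dynamic latent position model, these rows can be compared with one another. Two nodes with the same behaviour at one time are embedded alike (cross-sectional stability), as is one node with the same behaviour at two times (longitudinal stability). Here ``alike'' covers both the position and the limiting law of its error, so the substance of the theorem is a uniform error bound and a central limit theorem. In \cite{GJRD} the first is quoted from \cite{JRD}, and the second starts from an expansion taken from a proof in that paper.

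Our contribution is a simpler proof, which uses no result of either paper. The conclusions themselves are those of \cite{GJRD}. Write $\hat Y=A^\top\hat U\hat S^{-1/2}$, and split $\hat U$ into its component in the signal subspace and a residual $N$. Two observations then do the work. First, $A^\top N$ is bounded. Because $\hat S^2$ is the Gram matrix of $A^\top\hat U$, this one bound controls the singular values, their square roots and the aligning rotation together, and uniform consistency follows in three lines. Second, a central limit theorem concerns only one row of $A^\top N$, and a variance calculation bounds that row. We never need to show that the expansion is accurate to $o(n^{-1/2})$ in all rows at once, or that the empirical singular vectors are delocalised.

Several ingredients are borrowed. Linearising a spectral embedding about the noise-free singular vectors is standard \cite{Athreya16,TP,CTP,AFWZ}. To decouple a node from the singular vectors we replace its edges by their probabilities. This is the leave-one-out device of Abbe et al.\ \cite{AFWZ}, which was applied to limit theorems by Xie \cite{Xie} and to multiple networks by Zheng and Tang \cite{ZT}. We also repeat the short argument behind Wedin's inequality \cite{Wedin}.

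Section~\ref{sec:example} illustrates the approach in rank one. Section~\ref{sec:results} states the results, and Section~\ref{sec:comparison} compares the proof with earlier ones. Complete proofs are in the Appendix.

\section{Motivating example}\label{sec:example}

Take $T$ independent Erd\H{o}s--R\'enyi graphs with edge probability $\rho\to0$, and put $\delta=n\rho$. The unfolded probability matrix has rank one, with singular value $S=T^{1/2}\delta$ and left singular vector $U=n^{-1/2}(1,\dots,1)^\top$. If UASE used these in place of $\hat S$ and $\hat U$, it would send node $i$ at time $t$ to
\[
A_i^{(t)}US^{-1/2}=\frac{\text{degree of $i$ at time $t$}}{T^{1/4}n\rho^{1/2}}.
\]
By the normal approximation to the binomial, this is $T^{-1/4}\rho^{1/2}$ plus a nearly Gaussian error of variance $T^{-1/2}/n$, whatever $i$ and $t$ are. Stability would be immediate.

The difficulty is to pass from $U$ to $\hat U$. The noise has spectral norm of order $\delta^{1/2}$, so the part $N$ of $\hat U$ orthogonal to $U$ has norm $O(\delta^{-1/2})$. Only the noise acts on $N$, and hence $\|A^\top N\|=O(1)$. Thus $N$ moves no embedded point by more than $O(\delta^{-1/2})$, which is enough for uniform consistency. Moreover, $A^\top N$ has $nT$ entries, so a typical entry is $O(n^{-1/2})$ and moves its point by $O((n\delta)^{-1/2})$. This is negligible beside the Gaussian error. The proof carries out this calculation in rank $d$ and checks that any prescribed node is typical.

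\section{Theoretical background and results}\label{sec:results}

We use the model of \cite{GJRD}, and number the statements as they are numbered there. Let $\cZ\subset\R^k$, and let $f:\cZ\times\cZ\to[0,1]$ be a measurable symmetric kernel of finite rank, so that $f(x,y)=\sum_{l=1}^D\lambda_lu_l(x)u_l(y)$ everywhere. The trajectories $Z_i=(Z_i^{(1)},\dots,Z_i^{(T)})$ are independent with law $\cF$ on $\cZ^T$, and $\zeta=(\zeta_1,\dots,\zeta_T)$ denotes a further draw from $\cF$. Set
\[
P^{(t)}_{ij}=\rho f(Z_i^{(t)},Z_j^{(t)}),\qquad P=(P^{(1)}|\cdots|P^{(T)}),\qquad E=A-P .
\]
Each $A^{(t)}$ is symmetric with zero diagonal. Given the trajectories, the entries $A^{(t)}_{ij}$, for $i<j$ and $t\in[T]$, are independent Bernoulli variables with means $P^{(t)}_{ij}$. We exclude the case in which all the graphs are almost surely empty. As $n\to\infty$, we keep $f$, $\cF$ and $T$ fixed. The sparsity factor $\rho=\rho_n\in(0,1]$ either equals $1$ or tends to $0$, and
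\[
\delta:=n\rho\ \ge\ \log n .
\]
This includes the range $n\rho=\omega(\log^cn)$, $c>1$, of \cite{GJRD}.

Vectors are rows, $M_i$ is row $i$ of $M$, and $\|\cdot\|$ is the Euclidean or spectral norm. A bound holds \emph{with high probability} if, for each $r>0$, it holds with probability at least $1-n^{-r}$ for large $n$, with constants that may depend on $r,f,\cF$ and $T$.

The first result identifies the model as a multilayer random dot product graph and defines the embedding dimension.

\begin{theorem}\label{thm:model}
There are bounded maps $\varphi:\cZ^T\to\R^d$ and $\varphi_t:\cZ\to\R^{d_t}$, and matrices $\Lambda^{(t)}\in\R^{d\times d_t}$, such that almost surely
\[
f(Z_i^{(t)},Z_j^{(t)})=\varphi(Z_i)\,\Lambda^{(t)}\,\varphi_t(Z_j^{(t)})^\top\qquad\text{for all }i,j,t.
\]
The second moment matrices of $\varphi(\zeta)$ and $\varphi_t(\zeta_t)$ are invertible, $\Lambda^{(t)}$ has rank $d_t$, and $(\Lambda^{(1)}|\cdots|\Lambda^{(T)})$ has rank $d$.
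\end{theorem}

Let $USV^\top$ be the rank $d$ truncated singular value decomposition of $P$; all such decompositions are selected by a fixed measurable rule. The noise-free embedding is $\tilde Y=VS^{1/2}$. As in \cite{GJRD}, a single rotation aligns the embeddings at all times:
\begin{equation}\label{eq:procrustes}
\tilde W=\argmin_{Q\in\mathrm O(d)}\ \|\hat UQ-U\|_F^2+\|\hat VQ-V\|_F^2 .
\end{equation}

\begin{proposition}\label{prop:uniform}
With high probability,
\[
\max_{i,t}\big\|\hat Y_i^{(t)}\tilde W-\tilde Y_i^{(t)}\big\|=O\Big(\frac{\log^{1/2}n}{\rho^{1/2}n^{1/2}}\Big).
\]
\end{proposition}

The remaining results condition on events such as $Z_i^{(t)}=z$, which may have probability zero. We prove them for every $z\in\cZ$ and \emph{any} law for the other coordinates of that trajectory, with the other nodes and the edges generated as usual. The version of the conditional law of $Z_i$ is therefore immaterial. Define
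\[
\Sigma_t(z)=\begin{cases}
\Ex\big[f(z,\zeta_t)\{1-f(z,\zeta_t)\}\,\varphi(\zeta)^\top\varphi(\zeta)\big]&\text{if }\rho=1,\\[2pt]
\Ex\big[f(z,\zeta_t)\,\varphi(\zeta)^\top\varphi(\zeta)\big]&\text{if }\rho\to0.
\end{cases}
\]

\begin{proposition}\label{prop:clt}
There are a deterministic $R_*\in\R^{d\times d}$ and a sequence of orthogonal matrices $W$ such that, for all fixed $i$, $t$ and $z\in\cZ$, conditional on $Z_i^{(t)}=z$,
\[
n^{1/2}\big(\hat Y_i^{(t)}\tilde W-\tilde Y_i^{(t)}\big)W\ \longrightarrow\ \mathcal N\big(0,R_*\Sigma_t(z)R_*^\top\big)\quad\text{in distribution.}
\]
\end{proposition}

The distribution functions thus converge at each continuity point of the limit, which means everywhere unless some coordinate has zero limiting variance. An invertible linear change of the coordinates of $\varphi$ is absorbed into $R_*$.

Following \cite{GJRD}, call $(z,t)$ and $(z',t')$ \emph{exchangeable up to degree}, with factor $\alpha>0$, if $f(z,\zeta_t)=\alpha f(z',\zeta_{t'})$ almost surely, and \emph{exchangeable} if this holds with $\alpha=1$.

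\begin{definition}[\cite{GJRD}]
Consider the requirement that, conditional on $Z_i^{(t)}=z$ and $Z_j^{(t')}=z'$ with $(z,t)$ and $(z',t')$ exchangeable, the two embedded points be asymptotically equal and have the same limiting error distribution. \emph{Cross-sectional stability} is the case $t=t'$. \emph{Longitudinal stability} is the case $i=j$, $z=z'$.
\end{definition}

\begin{corollary}\label{cor:stability}
Let $(z,t)$ and $(z',t')$ be exchangeable up to degree, with factor $\alpha$. Conditional on $Z_i^{(t)}=z$ and $Z_j^{(t')}=z'$, we have
\[
\hat Y_i^{(t)}-\alpha\hat Y_j^{(t')}=\OP(n^{-1/2}),
\]
and the errors of both points have the limits given by Proposition~\ref{prop:clt}. Furthermore:
\begin{enumerate}
\item If $\alpha=1$, the two limits coincide. Hence UASE has both cross-sectional and longitudinal stability.
\item If $\rho\to0$, the two limits agree up to scale, with $\Sigma_t(z)=\alpha\Sigma_{t'}(z')$.
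\end{enumerate}
\end{corollary}

\section{Comparison}\label{sec:comparison}

Table~\ref{tab:comparison} shows what replaces each step of the original argument. The entries on the right are proved in full in the Appendix, including the two that \cite{GJRD} imports.

\begin{table}[ht]
\caption{The steps leading to the stability theorem.}\label{tab:comparison}
\centering\small
\begin{tabular}{@{}p{2.6cm}p{6.2cm}p{5.6cm}@{}}
\toprule
\textbf{Step}&\textbf{In \cite{GJRD}}&\textbf{Here}\\
\midrule
Representation&Bases of the feature supports, then $T+1$ singular value decompositions&An orthonormal basis for the connection profiles\\[3pt]
Uniform bound&The two-to-infinity theorem of \cite{JRD}&One Gram matrix (Lemma~\ref{lem:gram}) and Hoeffding's inequality\\[3pt]
Remainder in the limit theorem&An $o(n^{-1/2})$ bound in all rows, taken from \cite{JRD}&Second moments in one row (Lemma~\ref{lem:row})\\[3pt]
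Limiting covariance&Davis--Kahan on each limiting eigenspace, following \cite{ATP}&Continuity of a matrix power (Lemma~\ref{lem:signal})\\
\bottomrule
\end{tabular}
\end{table}

General entrywise theory offers another route. It proceeds by a series expansion in powers of the noise \cite{CTP}, or by leave-one-out arguments under a row-concentration hypothesis that involves two-to-infinity norms \cite{AFWZ,Xie}. The closest result is that of Xie \cite{Xie}, who treats a fixed row at logarithmic degree and handles the square roots of the eigenvalues by a separate commutation lemma \cite{survey}. That theorem assumes independent entries above the diagonal, which the symmetric dilation of $A$ does not have, since each edge occurs twice in $A$. These longer arguments also deliver more, such as sharper uniform bounds and Berry--Esseen rates. The saving here comes from the fact that the variance bound \eqref{eq:row} involves only a Frobenius norm, which is known for a matrix with orthonormal columns. We leave out one node, once, and have no two-to-infinity norm to estimate.

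A remainder can also be bounded by averaging over exchangeable rows, as in \cite{weighted}. That argument controls a typical node, but does not by itself allow conditioning on a prescribed latent position of probability zero. Lemma~\ref{lem:row} is needed only for this purpose.

Later work on stability proves different statements. Davis et al.\ \cite{Davis} give a brief permutation argument for exchangeability of embedded points. It yields neither consistency nor a limit law, and its permutation step is disputed in \cite{Ezoe}. The extensions to attributed networks \cite{Ceccherini} and to Laplacians \cite{Ezoe} use a notion of stability that asks for asymptotically equal positions, without equal error distributions.

\section{Conclusion}

The stability theorem for UASE follows from a spectral norm bound, a Gram matrix calculation and a variance estimate at one node. The resulting expansion also explains the theorem: to first order, every adjacency row $A_i^{(t)}$ is embedded by the same linear map $US^{-1/2}$, regardless of node or time.

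\begin{thebibliography}{99}\small

\bibitem{AFWZ} Abbe, E., Fan, J., Wang, K., and Zhong, Y. (2020). Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Ann. Statist.}, 48(3):1452--1474.

\bibitem{ATP} Agterberg, J., Tang, M., and Priebe, C.~E. (2020). On two distinct sources of nonidentifiability in latent position random graph models. arXiv:2003.14250.

\bibitem{survey} Athreya, A., Fishkind, D.~E., Levin, K., Lyzinski, V., Park, Y., Qin, Y., Sussman, D.~L., Tang, M., Vogelstein, J.~T., and Priebe, C.~E. (2017). Statistical inference on random dot product graphs: a survey. arXiv:1709.05454.

\bibitem{Athreya16} Athreya, A., Lyzinski, V., Marchette, D.~J., Priebe, C.~E., Sussman, D.~L., and Tang, M. (2013). A central limit theorem for scaled eigenvectors of random dot product graphs. arXiv:1305.7388.

\bibitem{CTP} Cape, J., Tang, M., and Priebe, C.~E. (2019). Signal-plus-noise matrix models: eigenvector deviations and fluctuations. \emph{Biometrika}, 106(1):243--250.

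\bibitem{Ceccherini} Ceccherini, E., Gallagher, I., Jones, A., and Lawson, D. (2025). Unsupervised attributed dynamic network embedding with stability guarantees. arXiv:2503.02859.

\bibitem{Davis} Davis, E., Gallagher, I., Lawson, D.~J., and Rubin-Delanchy, P. (2023). A simple and powerful framework for stable dynamic network embedding. arXiv:2311.09251.

\bibitem{Ezoe} Ezoe, H., Matsumoto, H., and Hisano, R. (2025). Unfolded Laplacian spectral embedding: a theoretically grounded approach to dynamic network representation. arXiv:2508.12674.

\bibitem{weighted} Gallagher, I., Jones, A., Bertiger, A., Priebe, C.~E., and Rubin-Delanchy, P. (2019). Spectral embedding of weighted graphs. arXiv:1910.05534.

\bibitem{GJRD} Gallagher, I., Jones, A., and Rubin-Delanchy, P. (2021). Spectral embedding for dynamic networks with stability guarantees. \emph{Advances in Neural Information Processing Systems}, 34. arXiv:2106.01282.

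\bibitem{JRD} Jones, A. and Rubin-Delanchy, P. (2021). The multilayer random dot product graph. arXiv:2007.10455.

\bibitem{LR} Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. \emph{Ann. Statist.}, 43(1):215--237.

\bibitem{TP} Tang, M. and Priebe, C.~E. (2018). Limit theorems for eigenvectors of the normalized Laplacian for random graphs. \emph{Ann. Statist.}, 46(5):2360--2415.

\bibitem{Tropp} Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12(4):389--434.

\bibitem{Wedin} Wedin, P.-\AA. (1972). Perturbation bounds in connection with singular value decomposition. \emph{BIT}, 12:99--111.

\bibitem{Xie} Xie, F. (2021). Entrywise limit theorems of eigenvectors for signal-plus-noise matrix models with weak signals. arXiv:2106.09840.

\bibitem{ZT} Zheng, R. and Tang, M. (2022). Limit results for distributed estimation of invariant subspaces in multiple networks inference and PCA. arXiv:2206.04306.

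\end{thebibliography}

\appendix
\section{Appendix}

For matrices, $O(\cdot)$ and $o(\cdot)$ refer to the spectral norm, and $\sigma_l(M)$ is the $l$th largest singular value. We write $M=\OP(a)$ if $\|M\|/a$ is bounded in probability. Besides the inequalities of Weyl and Hoeffding and Lindeberg's central limit theorem, we use three facts.

\begin{enumerate}
\item[(F1)] \cite[Theorem 5.2]{LR} Let $M$ be the adjacency matrix of a graph on $n$ nodes with independent edges, each of probability at most $\delta/n$, where $\delta\ge\log n$. For each $r>0$ there is $C_r$ such that $\|M-\Ex M\|\le C_r\delta^{1/2}$ with probability at least $1-n^{-r}$.
\item[(F2)] A square matrix $M$ is within $\|M^\top M-I\|$ of its orthogonal polar factor, because $|s-1|\le|s^2-1|$ for $s\ge0$.
\item[(F3)] On positive definite matrices, a power $M\mapsto M^p$ commutes with orthogonal conjugation and is smooth. It is therefore Lipschitz on each compact convex set $\{cI\preceq M\preceq CI\}$ with $c>0$.
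\end{enumerate}

A \emph{pinned law} is the model with the trajectories of at most two nodes fixed at arbitrary points of $\cZ^T$. The conditional laws in Section~\ref{sec:results} are mixtures of pinned laws, and the model itself is the case with no pinned node. After the proof of Theorem~\ref{thm:model} we work under an arbitrary pinned law.

\subsection*{Proof of Theorem \ref{thm:model}}

The \emph{profiles} $g_{z,t}(w)=f(z,w_t)$ span a space of bounded functions on $\cZ^T$, of dimension at most $TD$. The members that vanish $\cF$-almost everywhere form a subspace with a finite basis, so they all vanish on one set $\Omega$ of probability one. Restricted to $\Omega$, the span is Euclidean under the inner product of $L^2(\cF)$.

Let $\mathcal H$ be a subspace of least dimension that almost surely contains $g_{\zeta_t,t}$ for every $t$. Put $d=\dim\mathcal H$, and let the coordinates of $\varphi$ be linear combinations of profiles forming an orthonormal basis of $\mathcal H$. With $\psi_t(z)=\Ex[f(z,\zeta_t)\varphi(\zeta)]$, expansion in this basis gives
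\begin{equation}\label{eq:factor}
f(z,w_t)=\varphi(w)\psi_t(z)^\top\qquad\text{whenever }w\in\Omega\text{ and }g_{z,t}\in\mathcal H .
\end{equation}
Both $\varphi$ and $\psi_t$ are bounded, and $\Ex[\varphi(\zeta)^\top\varphi(\zeta)]=I$. Set
\[
G_t=\Ex[\psi_t(\zeta_t)^\top\psi_t(\zeta_t)],\qquad G=G_1+\dots+G_T .
\]
Then $G$ is positive definite, since a null vector would confine the random profiles to a hyperplane of $\mathcal H$.

Let the columns of $\Lambda^{(t)}$ be an orthonormal basis of the range of $G_t$, and put $\varphi_t=\psi_t\Lambda^{(t)}$. Almost surely $\psi_t(\zeta_t)=\varphi_t(\zeta_t)\Lambda^{(t)\top}$, so \eqref{eq:factor} is the required factorisation. The second moment $\Lambda^{(t)\top}G_t\Lambda^{(t)}$ is invertible, and the ranges of the $G_t$ span $\R^d$, which gives the rank assertions. Finally, symmetry of $f$ and \eqref{eq:factor} give $\psi_t(w_t)=\varphi(w)\Ex[\psi_t(\zeta_t)^\top\varphi(\zeta)]$ on $\Omega$. Thus $\varphi_t$ is a linear image of $\varphi$, as the definition in \cite{JRD} asks of an undirected layer. \qed

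\subsection*{Proof of Proposition \ref{prop:uniform}}

We first describe the noise-free matrix. Let $\bar X\in\R^{n\times d}$ have rows $n^{-1/2}\varphi(Z_j)$.

\begin{lemma}\label{lem:signal}
There is an orthogonal $W$, a function of the trajectories alone, such that with high probability
\begin{gather}
\sigma_1(P)\asymp\sigma_d(P)\asymp\delta,\qquad \sigma_{d+1}(P)+\|E\|=O(\delta^{1/2}),\label{eq:gap}\\
\delta^{1/2}US^{-1/2}W=\bar XG^{-1/4}+o(1).\label{eq:map}
\end{gather}
\end{lemma}

\begin{proof}
Given the trajectories, apply (F1) to each $A^{(t)}$. The diagonal of $P^{(t)}$ has norm at most $1$, so $\|E\|=O(\delta^{1/2})$.

Let $\bar\Psi\in\R^{nT\times d}$ have rows $n^{-1/2}\psi_t(Z_j^{(t)})$. Hoeffding's inequality gives $\bar X^\top\bar X=I+o(1)$ and $\bar\Psi^\top\bar\Psi=G+o(1)$. By \eqref{eq:factor}, the matrices $P/\delta$ and $\bar X\bar\Psi^\top$ differ only in the $O(n)$ entries involving a pinned node, and there by $O(1/n)$. Hence
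\[
P/\delta=\bar X\bar\Psi^\top+O(n^{-1/2}),
\]
and \eqref{eq:gap} follows from Weyl's inequality and $\delta\le n$.

Next, $U=PVS^{-1}=\bar XC+o(1)$, where $C=\delta\bar\Psi^\top VS^{-1}$ is bounded. Since $U^\top U=I$, we have $C^\top C=I+o(1)$. Let $W^\top$ be the polar factor of $C$. By (F2), $UW=\bar X+o(1)$, and so
\[
W^\top(S/\delta)^2W=(UW)^\top(P/\delta)(P/\delta)^\top(UW)=G+o(1).
\]
Raise this to the power $-1/4$ using (F3), and multiply on the left by $UW$, to obtain \eqref{eq:map}.
\end{proof}

The next lemma is deterministic. Write
\[
\Pi=I-UU^\top,\qquad N=\Pi\hat U,\qquad \varepsilon=(1+\|U^\top EV\|)/\delta .
\]

\begin{lemma}\label{lem:gram}
For any matrices $A=P+E$ satisfying \eqref{eq:gap}, we have $N=O(\delta^{-1/2})$, $A^\top N=O(1)$, and $\hat V=VQ+O(\delta^{-1/2})$ for an orthogonal $Q$. Moreover,
\begin{equation}\label{eq:expansion}
\hat Y\tilde W=\big(\tilde Y+E^\top US^{-1/2}\big)\big(I+O(\varepsilon)\big)+A^\top N\hat S^{-1/2}\tilde W .
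\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:gap}, $\varepsilon=O(\delta^{-1/2})$ and $\Pi A=O(\delta^{1/2})$, and Weyl's inequality gives $\sigma_1(A)\asymp\sigma_d(A)\asymp\delta$. Therefore
\[
N=\Pi A\hat V\hat S^{-1}=O(\delta^{-1/2}),\qquad A^\top N=(\Pi A)^\top N=O(1).
\]
The Gram matrix of $U^\top\hat U$ is $I-N^\top N$, so (F2) gives an orthogonal $Q$ with $U^\top\hat U=Q+O(1/\delta)$. Substituting $\hat U=U(U^\top\hat U)+N$ yields
\begin{equation}\label{eq:key}
\hat V\hat S=A^\top\hat U=(VS+E^\top U)\,U^\top\hat U+A^\top N=(VS+E^\top U)Q+O(1).
\end{equation}
Take the Gram matrix of each end of \eqref{eq:key}. The cross term $SV^\top E^\top U$ is $O(\delta\|U^\top EV\|)$, as is its transpose, and every other error term is $O(\delta)$. Thus $(\hat S/\delta)^2=Q^\top(S/\delta)^2Q+O(\varepsilon)$. Raising this to the power $-p/2$ by (F3) gives
\begin{equation}\label{eq:powers}
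S^pQ\hat S^{-p}=Q+O(\varepsilon),\qquad p=\tfrac12,\ 1 .
\end{equation}
Multiplying \eqref{eq:key} by $\hat S^{-1}$ now shows that $\hat V=VQ+O(\delta^{-1/2})$ and $V^\top\hat V=Q+O(\varepsilon)$. By \eqref{eq:procrustes}, $\tilde W^\top$ is the polar factor of $\frac12(U^\top\hat U+V^\top\hat V)=Q+O(\varepsilon)$, so $\tilde W=Q^\top+O(\varepsilon)$ by (F2).

Finally, multiply the exact identity in \eqref{eq:key} by $\hat S^{-1/2}\tilde W$. This gives \eqref{eq:expansion}, because $S^{1/2}U^\top\hat U\hat S^{-1/2}\tilde W=I+O(\varepsilon)$ by \eqref{eq:powers}.
\end{proof}

By symmetry of the layers, row $(i,t)$ of $A^\top$ is $A_i^{(t)}$, and likewise for $P$ and $E$. Note that
\begin{equation}\label{eq:size}
\|P_i^{(t)}\|\le\rho n^{1/2},\qquad \tilde Y_i^{(t)}=P_i^{(t)}US^{-1/2}=O(\rho^{1/2}).
\end{equation}
Given the trajectories, the columns of $U$ are fixed unit vectors. Hoeffding's inequality and a union bound give $\max_{i,t}\|E_i^{(t)}U\|=O(\log^{1/2}n)$ with high probability, the diagonal entry contributing at most $1$. By \eqref{eq:expansion}, every row of $\hat Y\tilde W-\tilde Y$ is then
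\[
O\big(\delta^{-1/2}\log^{1/2}n+\rho^{1/2}\varepsilon+\delta^{-1/2}\big)=O\big(\delta^{-1/2}\log^{1/2}n\big),
\]
which proves the proposition. \qed

\subsection*{Proof of Proposition \ref{prop:clt}}

We need two second moment bounds. Given $Z=(Z_1,\dots,Z_n)$, the entries of $E^{(t)}$ above the diagonal are independent and centred with variance at most $\rho$, and the diagonal entries are constants of size at most $\rho$. If $B\in\R^{n\times d}$ is conditionally independent of $E_i^{(t)}$ given $Z$, and $x,y$ are unit vectors determined by $Z$, expanding the squares gives
\begin{align}
\Ex\big[\|E_i^{(t)}B\|^2\mid Z,B\big]&\le\rho\|B\|_F^2,\label{eq:row}\\
\Ex\big[(xE^{(t)}y^\top)^2\mid Z\big]&\le\rho\sum_{j<l}(x_jy_l+x_ly_j)^2+\rho^2\le3.\label{eq:bilinear}
\end{align}
Markov's inequality turns these into bounds in probability. In particular, $\varepsilon=\OP(1/\delta)$.

\begin{lemma}\label{lem:row}
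For fixed $i$ and $t$, we have $A_i^{(t)}N=\OP(n^{-1/2})$.
\end{lemma}

\begin{proof}
We treat $P_i^{(t)}N$ and $E_i^{(t)}N$ separately. The first is zero unless pinning has raised the rank of $P$ above $d$. In every case, Lemma~\ref{lem:gram} and $\Pi PV=0$ give $N\hat S=\Pi A\hat V=\Pi EVQ+O(1)$. Hence \eqref{eq:bilinear} and \eqref{eq:size} give $P_i^{(t)}N=\OP(\rho n^{1/2}/\delta)=\OP(n^{-1/2})$.

For the second, form $A'$ by replacing row and column $i$ of every $A^{(s)}$ with those of $P^{(s)}$. Let $U'S'V'^\top$ be its rank $d$ truncation, and put $\Delta=A-A'$. Given $Z$, the matrix $A'$ is independent of every $E_i^{(s)}$. Setting rows and columns to zero cannot increase the spectral norm, so $\|A'-P\|\le\|E\|$. Thus $\sigma_d(A')\asymp\delta$, and Lemma~\ref{lem:gram} gives $\Pi U'=O(\delta^{-1/2})$.

Let $B$ be $U'$ or one of the $T$ blocks of $V'$. In the identities $U'=A'V'S'^{-1}$ and $V'=A'^\top U'S'^{-1}$, the row $B_i$ is computed from a row or column of $A'$ that agrees with $P$. So $B_i=O(\rho n^{1/2}/\delta)=O(n^{-1/2})$. Since $\Delta^{(s)}$ consists of row and column $i$ of $E^{(s)}$, the bound \eqref{eq:row} gives
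\[
\|\Delta^{(s)}B\|\le\|E_i^{(s)}B\|+\|E\|\,\|B_i\|=\OP(\rho^{1/2}).
\]
Summing over $s$, we find $\|\Delta V'\|+\|\Delta^\top U'\|=\OP(\rho^{1/2})$.

Now follow Wedin \cite{Wedin}. Put $u=\|(I-\hat U\hat U^\top)U'\|$ and $v=\|(I-\hat V\hat V^\top)V'\|$. The matrix $(I-\hat U\hat U^\top)A=A(I-\hat V\hat V^\top)$ has norm $\sigma_{d+1}(A)=O(\delta^{1/2})$. Applying the two projections to $U'S'=AV'-\Delta V'$ and $V'S'=A^\top U'-\Delta^\top U'$, respectively, gives
\[
\sigma_d(A')\,u\le\sigma_{d+1}(A)\,v+\|\Delta V'\|,\qquad
\sigma_d(A')\,v\le\sigma_{d+1}(A)\,u+\|\Delta^\top U'\| .
\]
Adding these shows that $u=\OP(\rho^{1/2}/\delta)$. Also $\|(I-U'U'^\top)\hat U\|=u$, as both sides have square $1-\sigma_d(\hat U^\top U')^2$. Split $\hat U=U'U'^\top\hat U+(I-U'U'^\top)\hat U$, and apply \eqref{eq:row} with $B=\Pi U'$:
\[
\|E_i^{(t)}N\|\le\|E_i^{(t)}\Pi U'\|+\|E\|\,u=\OP(\rho^{1/2}\delta^{-1/2})=\OP(n^{-1/2}).\qedhere
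\]
\end{proof}

Take any pinned law in which node $i$ is pinned with $Z_i^{(t)}=z$. By \eqref{eq:size} and \eqref{eq:row}, row $(i,t)$ of the first factor in \eqref{eq:expansion} is $\OP(\rho^{1/2})$. Lemma~\ref{lem:row} and $\varepsilon=\OP(1/\delta)$ therefore give
\begin{align*}
n^{1/2}\big(\hat Y_i^{(t)}\tilde W-\tilde Y_i^{(t)}\big)W
&=n^{1/2}E_i^{(t)}US^{-1/2}W+\OP(\delta^{-1/2})\\
&=\Big(\delta^{-1/2}\sum_{j}E_{ij}^{(t)}\varphi(Z_j)\Big)G^{-1/4}+\oP(1).
\end{align*}
The second line uses \eqref{eq:map}, whose $o(1)$ term is a function of $Z$ and is handled by \eqref{eq:row}.

Pinned indices contribute $O(\delta^{-1/2})$ to the bracket. The other terms $E_{ij}^{(t)}\varphi(Z_j)$ are independent, identically distributed, centred and uniformly bounded, with covariance
\[
\rho\,\Ex\big[f(z,\zeta_t)\{1-\rho f(z,\zeta_t)\}\,\varphi(\zeta)^\top\varphi(\zeta)\big].
\]
Lindeberg's condition holds because $\delta\to\infty$, so the bracket converges in distribution to $\mathcal N(0,\Sigma_t(z))$. This proves the claim under the pinned law, with $R_*=G^{-1/4}$. The limit depends on the pinned trajectories only through $z$, so dominated convergence extends it to every mixture of such laws. \qed

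\subsection*{Proof of Corollary \ref{cor:stability}}

Pin nodes $i$ and $j$, which may coincide, with $Z_i^{(t)}=z$ and $Z_j^{(t')}=z'$. The preceding proof gives the Gaussian limit for each of the two points, with the same $\tilde W$, $W$ and $R_*$. The function $g_{z,t}-\alpha g_{z',t'}$ vanishes on $\Omega$, so
\[
\tilde Y_i^{(t)}-\alpha\tilde Y_j^{(t')}=\big(P_i^{(t)}-\alpha P_j^{(t')}\big)US^{-1/2}
\]
is almost surely zero if the pinned trajectories lie in $\Omega$. Otherwise the vector in brackets has at most two non-zero entries, both bounded. The rows of $U=PVS^{-1}$ are $O(n^{-1/2})$, so the difference is still $O((n\delta)^{-1/2})$ with high probability. Since both errors are $\OP(n^{-1/2})$ and $\tilde W$ is orthogonal, $\hat Y_i^{(t)}-\alpha\hat Y_j^{(t')}=\OP(n^{-1/2})$. These conclusions pass to mixtures by dominated convergence. Both assertions about the covariances follow on substituting $f(z,\zeta_t)=\alpha f(z',\zeta_{t'})$ into the definition of $\Sigma_t(z)$. \qed

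\subsection*{A remark on the spectral norm bound}

The sharp bound (F1) serves only to reach $\delta\ge\log n$. When $\delta=\omega(\log^2n)$, the estimate $\|E\|=O((\delta\log n)^{1/2})$ from the matrix Bernstein inequality \cite{Tropp} is enough. The proof of Lemma~\ref{lem:gram} then gives $N=O((\log n/\delta)^{1/2})$ and $A^\top N=O(\log n)$, and \eqref{eq:expansion} holds with $\varepsilon=(\log n+\|U^\top EV\|)/\delta$. All degrees are $O(\delta)$ by Chernoff's bound, so $\|A_i^{(t)}N\|\le\|A_i^{(t)}\|\,\|N\|=O(\log^{1/2}n)$, and the rate in Proposition~\ref{prop:uniform} is unchanged. Lemma~\ref{lem:row} loses a factor $\log n$, so the remainder $\OP(\delta^{-1/2})$ in the proof of Proposition~\ref{prop:clt} becomes $\OP(\delta^{-1/2}\log n)$, which still tends to zero.

\end{document}
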